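# Learning from Samples with Lipschitz-Regularized α-Divergences: Exact Conditions on Target Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz-regularized $\alpha$-divergences are used to learn heavy-tailed data because they are finite for every target, provided that the generated distribution has a first moment. We ask whether a model that fits its training samples perfectly approaches the target in the same divergence. We prove that it does so almost surely if and only if an explicit critical radius of the target is integrable. In the KL case, this means that the target rounded to the integer lattice has finite entropy. For $\alpha>1$ and power-law tails on $\mathbb R^d$, the tail index must exceed $\theta=\frac{d(\alpha-1)}{1+d(\alpha-1)}$. At index $\theta$ the loss converges to a positive stable law, and below $\theta$ it diverges. These results extend to a necessary and sufficient condition for consistent empirical estimation of the divergence between two arbitrary distributions. We also characterize finiteness for all pairs of distributions. Finally, deleting isolated samples restores convergence for every target, and for $d\ge3$ it attains the minimax rate under moment conditions of arbitrarily small order.

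## 1 Introduction

A generative model is trained by minimizing a divergence to a target distribution $Q$, which it sees only through samples. Heavy tails make the choice of divergence delicate. The Wasserstein-1 metric $W_1$ can be infinite, and $f$-divergences such as KL require absolute continuity. The Lipschitz-regularized $\alpha$-divergence of [9, 4],

$$
D_\alpha^L(P\|Q)=\sup_{\gamma\in \mathrm{Lip}_L}\big\{\mathbb E_P[\gamma]-\mathbb E_Q[f_\alpha^*(\gamma)]\big\},\tag{1}
$$

avoids both difficulties. Chen, Gu, Katsoulakis, Rey-Bellet and Zhu [5] proved that it is finite for every $Q$ as soon as $P$ has a first moment. They proposed it as an objective that requires no prior knowledge of the target.

A finite loss, however, need not become small with more data. Let $Q_n$ be the empirical measure of $n$ samples from $Q$. The unique minimizer of the training objective $D_\alpha^L(\cdot\|Q_n)$ is $Q_n$ itself. A model of unlimited capacity, trained to optimality, therefore has population loss $D_\alpha^L(Q_n\|Q)$. We ask:

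> For which targets does the population loss of a perfectly trained model tend to zero?

A first moment suffices, because $D_\alpha^L\le LW_1$. But the divergence is intended especially for targets without a first moment, and for those we know of no earlier answer. Our results are as follows.

- **Finiteness.** For arbitrary $P$ and $Q$, we determine $1+D_\alpha^L(P\|Q)$ up to constant factors from the masses of balls (Theorem 4.2).
- **Exact condition for consistency.** The empirical divergence converges almost surely to a finite population value if and only if a critical radius of $Q$ is $P$-integrable (Theorem 5.2). The case $P=Q$ answers the question above. For two samples of equal size, the condition does not depend on $\alpha$.
- **A phase transition for heavy tails.** The population loss vanishes exactly when the tail index exceeds $\theta$. Near and below this threshold, we find its limit law with the exact constant (Theorem 5.5).
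- **Learning every target.** After a pruning step that uses no information about $Q$, the expected population loss tends to zero for every $Q$. For $d\ge3$, the rate is minimax over moment classes (Theorems 6.1 and 6.2).

Section 2 discusses earlier work and Section 3 collects the definitions. Sections 4, 5 and 6 treat finiteness, consistency and pruning, and Section 7 concludes. The two characterization theorems are proved in the main text and the remaining results in the appendices.

## 2 Related work

**Lipschitz-regularized divergences.** The KL case was introduced in [9] and the general case in [4]. Particle algorithms are developed in [12, 11], and other transport costs in [1]. The closest work is [5]. It gives a sufficient condition for finiteness for general $Q$, and an exact condition for pairs of power-law densities. Theorem 4.2 applies to all pairs.

**Empirical estimations of divergences.** Rates are known on bounded domains [6] and for uniformly bounded discriminators [3]. On $\mathbb R^d$ with $d\geq3$, Theorem 5.1 of [5] assumes moments of order above $2d$ for $P$ and above $4d$ for $Q$. For $P=Q$ with a moment of order $\nu>1$, $\nu\ne d/(d-1)$, the $W_1$ bound of [10] gives the rate $n^{-1/d}+n^{-(\nu-1)/\nu}$. See [17] for minimax bounds in Wasserstein distance and [18] for general unbounded costs. Bounds through $W_1$ give nothing without a first moment. The unbalanced distances in [19] truncate the transport cost, so they do not exhibit the large contributions of isolated samples studied here.

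**Sources of the techniques.** Integrable envelopes are central to Glivenko–Cantelli theory [21]. Our critical radius is an envelope for near-optimal discriminators, and its definition resembles Shen's auxiliary function [16]. Theorem 4.2 is in the spirit of Wolff's inequality [13], and Lemma 4.1 is a covering argument from kernel regression [7]. Finite entropy of the integer part is Rényi's condition in the theory of information dimension [15]. We also use the series representation of stable laws [14] and Assouad's hypercube method [20].

## 3 Background

Fix $\alpha\ge1$ and $L>0$, and put $p=\alpha/(\alpha-1)\in(1,\infty]$. For $\eta=hQ$, define

$$
D_\alpha(\eta\|Q)=\int\frac{h^\alpha-1}{\alpha(\alpha-1)}\,dQ\quad(\alpha>1),\qquad D_1(\eta\|Q)=\int h\log h\,dQ .
$$

Set $D_\alpha(\eta\|Q)=\infty$ if $\eta\not\ll Q$. The conjugates in (1) are $f_1^*(y)=e^{y-1}$ and, for $\alpha>1$,

$$
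f_\alpha^*(y)=c_\alpha y_+^p+\frac1{\alpha(\alpha-1)},\qquad c_\alpha=\frac{(\alpha-1)^p}{\alpha}.
$$

We take $\mathrm{Lip}_L$ to be the bounded $L$-Lipschitz functions on $\mathbb R^d$. By truncation, admitting unbounded functions whose objective is well defined does not change (1).

We use two published results. First, for all probability measures $P,Q$ on $\mathbb R^d$, [4, Theorem 8] and Kantorovich–Rubinstein duality give

$$
D_\alpha^L(P\|Q)=\inf_\eta\{D_\alpha(\eta\|Q)+LW_1(P,\eta)\},\tag{2}
$$

where $\eta$ ranges over probability measures and $W_1$ may be infinite. Second, let $a=1/d$ if $d\ge3$, and let $a\in(0,1/2)$ be arbitrary if $d\le2$. By [10, Theorem 1], every probability measure $\mu$ on a unit cube satisfies

$$
\mathbb E\,W_1(\mu_N,\mu)\le C_{d,a}N^{-a}.\tag{3}
$$

Balls $B(x,r)$ are closed. We write $\omega_s(r)=r^s$ for $0<s<\infty$ and $\omega_\infty(r)=e^r$. Positive constants $c,C$ may change from line to line.

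The next example shows that more data can make the population loss worse.

**Example 1.** Let $d=L=1$ and $\alpha=2$. If $Q$ has density $\nu x^{-1-\nu}\mathbf 1_{x\ge1}$ with $0<\nu<1/2$, then $D_2^1(Q_n\|Q)\to\infty$ in probability.

*Proof.* Let $Y$ be the largest sample, $v=(Y^{1+\nu}/n)^{1/2}$, and $\gamma(x)=(v-|x-Y|)_+$. For $n\ge4$ we have $v\le Y/2$, so the density is at most $2Y^{-1-\nu}$ on the support of $\gamma$. Hence

$$
D_2^1(Q_n\|Q)\ge \frac vn-\frac23v^3Y^{-1-\nu}-\frac12=\frac v{3n}-\frac12 .
$$

Since $n^{-1/\nu}Y$ converges in law to a positive variable, $v/n$ has order $n^{1/(2\nu)-1}\to\infty$. ∎

## 4 Finiteness of $D_\alpha^L$ for arbitrary distributions

We compare $P$ and $Q$ at each scale $r\ge1$ by setting

$$
E_r=\big\{x:\ P(B(x,r))>\omega_{p-1}(r)\,Q(B(x,2r))\big\},\qquad \mathcal W(P\|Q)=\int_1^\infty P(E_r)\,dr .
$$

In the KL case, $\omega_{p-1}=\omega_\infty$. We first record a covering lemma.

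**Lemma 4.1.** Let $\mu$ be a finite measure, $A$ a Borel set, and $A^{2r}$ its closed $2r$-neighborhood. Then

$$
\int_A\frac{\mu(B(x,2r))}{P(B(x,r))}\,dP(x)\le 9^d\mu(A^{2r}).
$$

*Proof.* By Fubini's theorem, it suffices to bound $\int_{B(y,2r)}P(B(x,r))^{-1}dP(x)$ by $9^d$ for each $y$. Cover $B(y,2r)$ by $9^d$ balls of radius $r/2$. Each is contained in $B(x,r)$ for all of its points $x$, so each contributes at most $1$. ∎

**Theorem 4.2 (Necessary and sufficient condition for finiteness).** There is $C=C(d,\alpha,L)$ such that all probability measures $P,Q$ on $\mathbb R^d$ satisfy

$$
C^{-1}\big(1+\mathcal W(P\|Q)\big)\le 1+D_\alpha^L(P\|Q)\le C\big(1+\mathcal W(P\|Q)\big).
$$

*Proof.* Write $\omega=\omega_{p-1}$.

**1. Upper bound.** Let $\gamma\in\mathrm{Lip}_L$ and $K\ge4\max\{L,1\}$. Apply Lemma 4.1 with $\mu=Q$ and $A=\{\gamma>Kr\}\setminus E_r$. Since $\gamma\ge Kr/2$ on $A^{2r}$,

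$$
P(\gamma>Kr)\le P(E_r)+9^d\omega(r)\,Q(\gamma\ge Kr/2).
$$

Integration over $r\ge1$ gives

$$
\mathbb E_P\gamma\le K+K\mathcal W(P\|Q)+\mathbb E_QG(\gamma),\qquad G(y)=9^dK\int_0^{2y_+/K}\omega(r)\,dr .
$$

If $\alpha>1$, then $G(y)=9^d2^pp^{-1}K^{1-p}y_+^p\le f_\alpha^*(y)$ for large $K$. If $\alpha=1$, then $G(y)\le9^dKe^{y_+/2}\le f_1^*(y)+C$. The upper bound follows from (1).

**2. Lower bound.** Suppose the divergence is finite. By (2), there are $\eta=hQ$ and a coupling $\pi$ of $P$ and $\eta$ such that

$$
D_\alpha(\eta\|Q)+L\int|x-y|\,d\pi\le D_\alpha^L(P\|Q)+1 .
$$

Let $F_r=\{(x,y):|x-y|>r\text{ or }2h(y)>\omega(r)\}$, and let $\mu_r$ be the first marginal of $\pi|_{F_r}$. Then

$$
(P-\mu_r)(B(x,r))\le\eta\big(B(x,2r)\cap\{2h\le\omega(r)\}\big)\le\tfrac12\omega(r)Q(B(x,2r)).
$$

Thus $\mu_r(B(x,r))\ge\frac12P(B(x,r))$ on $E_r$, and Lemma 4.1 gives $P(E_r)\le2\cdot9^d\pi(F_r)$. For $\alpha>1$,

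$$
\int_1^\infty\pi(F_r)\,dr\le\int|x-y|\,d\pi+\int(2h)^{\alpha-1}d\eta .
$$

For $\alpha=1$, the last integrand is replaced by $\log_+(2h)$. In both cases the last integral is at most $C(1+D_\alpha(\eta\|Q))$. ∎

*Remark 1.* For large $r$ we have $\omega_{p-1}(r)Q(B(0,r))\ge1$, and then $E_r\subset\{|x|>r\}$. This recovers the first-moment condition of [5, Theorem 4.2].

## 5 Minimal assumptions for empirical estimations of $D_\alpha^L$

### 5.1 Arbitrary $P$ and $Q$

Example 1 suggests that the relevant quantity is the distance from a sample to an appreciable amount of $Q$-mass.

**Definition 5.1.** For $s\in(0,\infty]$, the *critical radius* of $Q$ is

$$
\rho_s(x)=\min\{r\ge1:\ \omega_s(r)\,Q(B(x,r))\ge1\}.
$$

The minimum exists by right continuity. The inclusion $B(x,r)\subset B(y,r+|x-y|)$ shows that $\rho_s$ is $1$-Lipschitz.

Let $(X_i)$ and $(Y_j)$ be independent i.i.d. sequences from $P$ and $Q$, with empirical measures $P_m$ and $Q_n$. We relate the sample sizes by $n=\lceil m^\tau\rceil$, where $\tau\in(0,\infty]$. The value $\tau=\infty$ means that $Q_n$ is replaced by $Q$.

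**Theorem 5.2 (Necessary and sufficient condition for consistency).** Let $P,Q$ be arbitrary probability measures on $\mathbb R^d$, and let $s=\min\{\tau,p\}$.

(i) If $\mathbb E_P\rho_s<\infty$, then $D_\alpha^L(P\|Q)<\infty$ and $D_\alpha^L(P_m\|Q_n)\to D_\alpha^L(P\|Q)$ almost surely.

(ii) If $\mathbb E_P\rho_s=\infty$, then $\limsup_mD_\alpha^L(P_m\|Q_n)=\infty$ almost surely.

*Proof.* Write $\rho=\rho_s$ and $B_x=B(x,\rho(x))$.

**1. Sufficiency.** We first show that almost surely, for all large $m$,

$$
Q_n(B_{X_i})\ge\frac1{2\omega_s(\rho(X_i))}\qquad\text{for all }i\le m.\tag{4}
$$

This is immediate for $\tau=\infty$, so let $\tau<\infty$. Fix $x$ and put $w=Q(B_x)\ge\rho(x)^{-\tau}$. The sequence $2^{-jQ_j(B_x)}e^{jw/2}$ is a nonnegative supermartingale starting at $1$. It exceeds $e^{jw/8}$ whenever $Q_j(B_x)<w/2$.

Let $N(x)$ be the supremum of those $m$ for which $Q_{\lceil m^\tau\rceil}(B_x)<w/2$, with $\sup\emptyset=0$. The maximal inequality gives

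$$
\mathbb E_YN(x)=\sum_{m\ge1}\Pr(N(x)\ge m)\le\sum_{m\ge1}e^{-(m/\rho(x))^\tau/8}\le C_\tau\rho(x).
$$

Hence $N\in L^1(P)$ for almost every sequence $(Y_j)$. Given that sequence, the variables $N(X_i)$ are i.i.d. and integrable, so $\max_{i\le m}N(X_i)/m\to0$ almost surely. This proves (4).

Next let $\gamma\in\mathrm{Lip}_L$ and $J=\mathbb E_{Q_n}f_\alpha^*(\gamma)$. The function $f_\alpha^*$ is positive and nondecreasing, so (4) implies

$$
f_\alpha^*\big(\gamma(X_i)-L\rho(X_i)\big)\le2J\omega_s(\rho(X_i)).
$$

Since $s\le p$ and $\rho\ge1$, we obtain

$$
\gamma(X_i)\le g(J)\rho(X_i),\qquad g(J)=\begin{cases}C(1+J)^{1/p},&\alpha>1,\\ C(1+\log(1+J)),&\alpha=1.\end{cases}\tag{5}
$$

Note that $g(J)=o(J)$. With $Q$ in place of $Q_n$, the same bound holds at every point. Therefore $D_\alpha^L(P\|Q)\le\sup_{J\ge0}\{g(J)\mathbb E_P\rho-J\}<\infty$.

A suitable constant function has objective zero, so in $D_\alpha^L(P_m\|Q_n)$ we may restrict to $\gamma$ with nonnegative objective. For large $m$, every such $\gamma$ satisfies $J\le g(J)(\mathbb E_P\rho+1)$. Thus $J$ is bounded, and (5) gives $\gamma(X_i)\le K\rho(X_i)$ with a deterministic $K$.

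Truncating $\gamma$ to $[-M,M]$ increases $f_\alpha^*(\gamma)$ by at most $e^{-M}$. Consequently,

$$
D_\alpha^L(P_m\|Q_n)\le\sup_{\gamma\in\mathrm{Lip}_L,\ |\gamma|\le M}\{\mathbb E_{P_m}\gamma-\mathbb E_{Q_n}f_\alpha^*(\gamma)\}+\mathbb E_{P_m}(K\rho-M)_++e^{-M}.
$$

Empirical means converge almost surely, uniformly over functions with bounded supremum and Lipschitz norms [8, Theorems 11.3.3 and 11.4.1]. Hence

$$
\limsup_mD_\alpha^L(P_m\|Q_n)\le D_\alpha^L(P\|Q)+\mathbb E_P(K\rho-M)_++e^{-M}.
$$

Let $M\to\infty$ through the integers. The matching lower bound follows by applying the strong law to a countable maximizing sequence in (1).

**2. Necessity.** Fix an integer $K\ge1$. Since $\sum_mP(\rho>Km)=\infty$, almost surely $\rho(X_m)>Km$ for infinitely many $m$. Condition on $(X_i)$ and consider such an $m$. The ball $B=B(X_m,Km)$ satisfies $Q(B)<1/\omega_s(Km)$. With $\ell=\min\{L,1\}$, the test function $\ell(Km-|y-X_m|)_+$ gives

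$$
D_\alpha^L(P_m\|Q_n)\ge\ell K-C-C\omega_p(Km)Q_n(B),
$$

where $C$ depends only on $\alpha$.

If $s=p$, Markov's inequality gives $\omega_p(Km)Q_n(B)\le\sqrt K$ with probability at least $1-K^{-1/2}$. If $s=\tau<p$, then $Q_n(B)=0$ with probability at least $1-nQ(B)\ge1-2K^{-\tau}$. By the reverse Fatou lemma,

$$
\Pr\Big(\limsup_mD_\alpha^L(P_m\|Q_n)\ge\ell K-C-C\sqrt K\Big)\longrightarrow1\quad\text{as }K\to\infty .
$$

This proves (ii). ∎

*Remark 2.* The condition never depends on $L$. For $n=m$ it reads $\mathbb E_P\rho_1<\infty$, which does not depend on $\alpha$ either. For $\alpha>1$, having $m^p$ samples from $Q$ gives the same condition as knowing $Q$.

Taking $P=Q$ and $\tau=\infty$ answers our opening question. Let $\mathcal S$ be the partition of $\mathbb R^d$ into the cubes $z+[0,1)^d$, $z\in\mathbb Z^d$, and put

$$
\theta=\frac d{d+p-1}=\frac{d(\alpha-1)}{1+d(\alpha-1)}.
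$$

**Corollary 5.3 (Targets learned by perfect training).** We have $D_\alpha^L(Q_n\|Q)\to0$ almost surely if and only if $\mathbb E_Q\rho_p<\infty$. Moreover:

(i) For $\alpha=1$, this condition is equivalent to $\sum_{S\in\mathcal S}Q(S)\log\frac1{Q(S)}<\infty$.

(ii) For $\alpha>1$, it holds whenever $Q$ has a finite moment of some order $\nu>\theta$.

*Remark 3.* The criterion can hold well below this moment threshold. The high-dimensional experiment in [5] uses $\alpha=2$ and ten independent nonzero coordinates, whose densities decay like $|x_i|^{-1-\nu_i}$ with $\min_i\nu_i\approx0.57$. For large $r$, the probability that two coordinates exceed $r/100$ in modulus is $O(r^{-2\min_i\nu_i})$. If none does, then $\rho_2(x)\le r$. If only $x_i$ does, then $Q(B(x,r))\ge cr|x_i|^{-1-\nu_i}$, so this case contributes $O(r^{-3\nu_i/(1+\nu_i)})$ to $Q(\rho_2>r)$. All these bounds are integrable because every $\nu_i>1/2$. Perfect training therefore learns that target.

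### 5.2 When the distributions have densities and heavy tails

We say that a distribution has *tail index* $\nu>0$ if, outside a ball, it has a density comparable to $|x|^{-d-\nu}$. In the notation of [5], $\beta=d+\nu$.

**Corollary 5.4.** If $P$ and $Q$ have tail indices $\nu_1$ and $\nu_2$, then case (i) of Theorem 5.2 occurs exactly when

$$
\nu_1>\min\Big\{1,\frac{d+\nu_2}{d+s}\Big\},
$$

where the fraction is zero for $s=\infty$. In particular, if $Q$ has tail index $\nu$, then $D_\alpha^L(Q_n\|Q)\to0$ almost surely if and only if $\nu>\theta$. For an independent copy $Q_n'$ of $Q_n$, we have $D_\alpha^L(Q_n\|Q_n')\to0$ almost surely if and only if $\nu>1$.

*Remark 4.* For $\nu<1$, perfect training succeeds exactly when $\alpha<1+\frac{\nu}{d(1-\nu)}$. The Student-t experiment in [5] has $d=2$, $\alpha=2$ and $\nu=1$, so $\theta=2/3$. For that target, the population loss of a perfectly trained model tends to zero, while its loss on a validation sample of equal size is almost surely unbounded.

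We next determine the size of the population loss. For $\alpha>1$, put

$$
\zeta=\frac\nu{d+\nu},\qquad\sigma=\frac\theta d,\qquad V=\int_{\mathbb R^d}(1-|y|)_+^p\,dy .
$$

**Theorem 5.5 (Rates and stable limit).** Let $\alpha>1$. Suppose $Q$ has a positive continuous density $q$ such that $|x|^{d+\nu}q(x)\to b\in(0,\infty)$ as $|x|\to\infty$.

(i) Suppose $\kappa:=\zeta/\sigma<1$. If $d=1$, suppose also that $\nu<1$. Then

$$
n^{1-\theta/\nu}D_\alpha^L(Q_n\|Q)\ \Longrightarrow\ c_0\Big(\frac{b|\mathbb S^{d-1}|}\nu\Big)^{1/\kappa}Z_\kappa,\qquad c_0=\frac{d+p-1}{d+p}\Big(\frac{L^d}{(d+p)c_\alpha Vb}\Big)^\sigma,
$$

where $Z_\kappa$ is the positive stable variable with $\mathbb Ee^{-tZ_\kappa}=\exp(-\Gamma(1-\kappa)t^\kappa)$.

(ii) Suppose $d\ge3$, $\zeta>\sigma$ and $\zeta\ne1/d$. Then $n^{\min\{\zeta,1/d\}}D_\alpha^L(Q_n\|Q)$ and its reciprocal are both bounded in probability.

Part (i) covers every $\nu\le\theta$. At $\nu=\theta$, the loss converges without normalization to a stable law of index $d/(d+\theta)$. For $d\ge3$, the theorem gives the following picture.

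| Tail index | Behavior of $D_\alpha^L(Q_n\Vert Q)$ |
|---|---|
| $\nu<\theta$ | diverges like $n^{\theta/\nu-1}$ |
| $\nu=\theta$ | converges to a stable law |
| $\theta<\nu<\frac{d\theta}{d-\theta}$ | vanishes like $n^{\theta/\nu-1}$ |
| $\frac{d\theta}{d-\theta}<\nu<\frac d{d-1}$ | vanishes like $n^{-\nu/(d+\nu)}$ |
| $\nu>\frac d{d-1}$ | vanishes like $n^{-1/d}$ |

The corollaries are proved in Appendix B and Theorem 5.5 in Appendix C.

## 6 Pruning implies finite-sample learning of every target

The failures above come from isolated samples, which receive far more weight than $Q$ assigns to their surroundings. Let $k=\max\{2,\lceil\alpha\rceil\}$, and delete every sample whose cube in $\mathcal S$ contains fewer than $k$ samples. Let $\widehat Q_n$ be the empirical measure of the remaining samples if at least half remain, and let $\widehat Q_n=\delta_0$ otherwise.

**Theorem 6.1 (Consistency for every target).** Let $\alpha\ge1$, let $Q$ be any probability measure on $\mathbb R^d$, and choose $R$ with $Q(B(0,R))\ge1/2$. With $a$ as in (3) and $C=C(d,a,\alpha,L)$,

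$$
\mathbb E\,D_\alpha^L(\widehat Q_n\|Q)\le C(1+R)\,\mathcal R_n(Q),\qquad\mathcal R_n(Q)=\sum_{S\in\mathcal S}Q(S)\min\{1,(nQ(S))^{-a}\}.
$$

In particular, $\mathbb E\,D_\alpha^L(\widehat Q_n\|Q)\to0$.

The estimator does not use the number of moments of $Q$, yet it adapts to that number optimally.

**Theorem 6.2 (Minimax rate).** Let $d\ge3$, $\alpha\ge1$ and $\nu>0$, with $\nu\ne d/(d-1)$. Let $\mathcal M_\nu=\{Q:\int|x|^\nu dQ\le1\}$. For $n\ge2$,

$$
\inf_{\widetilde Q_n}\sup_{Q\in\mathcal M_\nu}\mathbb E\,D_\alpha^L(\widetilde Q_n\|Q)\ \asymp\ \sup_{Q\in\mathcal M_\nu}\mathbb E\,D_\alpha^L(\widehat Q_n\|Q)\ \asymp\ n^{-\min\{\nu/(d+\nu),\,1/d\}}.
$$

The infimum is over all estimators based on $n$ samples, and the constants depend only on $d,\alpha,L,\nu$.

Both proofs are in Appendix D.

*Remark 5.* The cutoff cannot be replaced by an integer $1\le k<\alpha$. Take $Q=\frac12\delta_0+\sum_{n\ge2}2^{-n}U_n$, where $U_n$ is uniform on $M_n$ lattice points, each at distance at least $M_n^{\alpha-1}$ from all other atoms. Let $n\ge2k$. With probability $c_nM_n^{1-k}$, the first $k$ samples coincide at an atom $x$ of $U_n$ and the others equal $0$. Nothing is then deleted. For small $c_n'$, the test function $(c_n'M_n^{\alpha-1}-L|y-x|)_+$ gives a loss of at least $c_n''M_n^{\alpha-1}-C$. These positive constants do not depend on $(M_n)$, so the expected loss diverges if $M_n$ grows fast enough.

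## 7 Conclusions and discussions

Although Lipschitz-regularized $\alpha$-divergences give a finite objective for every target, fitting the samples perfectly learns exactly those targets whose critical radius is integrable. This condition gives a sharp rule for choosing $\alpha$ from the tail index. Pruning removes the condition altogether.

Our results concern models of unlimited capacity. A restricted generator may ignore isolated samples by itself, and it would be useful to know when this replaces pruning. Convergence after pruning also does not imply that extreme quantiles are reproduced. Finally, we have not determined the rates at the boundary values $\zeta=\sigma$ and $\zeta=1/d$, or the full range of rates in dimensions one and two.

## A Notation and a lemma for the proofs

Put $I(R)=[-R,R)^d$. Let $z_0=1/(\alpha-1)$ for $\alpha>1$, and $z_0=1$ for $\alpha=1$. Substituting $\gamma=u+z_0$ in (1) gives

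$$
D_\alpha^L(P\|Q)=\sup_{u\in\mathrm{Lip}_L}\{\mathbb E_Pu-\mathbb E_Q\psi(u)\},\qquad\psi(u)=\begin{cases}c_\alpha(u+z_0)_+^p-1/\alpha,&\alpha>1,\\ e^u-1,&\alpha=1.\end{cases}\tag{6}
$$

Since $\psi$ is convex, $\psi(0)=0$ and $\psi(-L)<0$,

$$
-\psi(-t)\ge ct\qquad(0\le t\le L).\tag{7}
$$

For $\alpha>1$ and $t\ge0$, define

$$
\phi(t)=\frac{t^\alpha-1-\alpha(t-1)}{\alpha(\alpha-1)}.
$$

Then $0\le\phi(t)\le C(1+t^\alpha)$, and Young's inequality reads $tu-\psi(u)\le\phi(t)$.

For a cube $S$ with $Q(S)>0$, set

$$
N_S=nQ_n(S),\qquad\lambda_S=nQ(S),\qquad w_S=\frac{N_S}nW_1\big(Q_n(\cdot|S),Q(\cdot|S)\big),
$$

with $w_S=0$ if $N_S=0$.

**Lemma A.1.** Let $\alpha>1$, and let $S$ have side at most $1$. Then $\mathbb Ew_S\le CQ(S)\min\{1,\lambda_S^{-a}\}$. If $\lambda_S\ge c>0$, then also $\mathbb E\phi(N_S/\lambda_S)\le C_c/\lambda_S$.

*Proof.* Conditioning on $N_S$ and using (3) gives

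$$
\mathbb Ew_S\le Cn^{-1}\mathbb EN_S^{1-a}\le Cn^{-1}\min\{\lambda_S,\lambda_S^{1-a}\}.
$$

For the second claim, choose an even integer $j\ge\max\{2,\alpha\}$. Combine $\phi(t)\le C((t-1)^2+(t-1)^j)$ with the binomial bounds $\operatorname{Var}N_S\le\lambda_S$ and $\mathbb E(N_S-\lambda_S)^j\le C(\lambda_S+\lambda_S^{j/2})$. ∎

## B Proofs of Corollaries 5.3 and 5.4

*Proof of Corollary 5.3.* The first assertion is Theorem 5.2 with $P=Q$ and $\tau=\infty$.

(i) Let $\iota(x)=-\log Q(S)$, where $S\in\mathcal S$ contains $x$. The entropy equals $\mathbb E_Q\iota$. Since $S\subset B(x,\sqrt d)$, we have $\rho_\infty\le\max\{\sqrt d,\iota\}$. This gives one implication.

Conversely, let $t\ge1$. A ball of radius $t$ centered in $\{\rho_\infty\le t\}$ has mass at least $e^{-t}$. A maximal disjoint family of such balls has at most $e^t$ members, and their doubles cover that set. The set therefore meets at most $Ct^de^t$ cubes, so

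$$
Q(\iota>2t)\le Q(\rho_\infty>t)+Ct^de^{-t}.
$$

Integration in $t$ gives the other implication.

(ii) Let $t\ge1$, and cover $B(0,R)$ by at most $(1+4R/t)^d$ balls of radius $t/2$. Any of them that meets $\{\rho_p>t\}$ has mass less than $t^{-p}$. Hence

$$
Q(\rho_p>t)\le CR^{-\nu}+(1+4R/t)^dt^{-p}.
$$

Take $R=t^{1/\beta}$ with $\theta<\beta<\min\{\nu,1\}$. The resulting exponents $-\nu/\beta$ and $d/\beta-d-p$ are both less than $-1$. ∎

*Proof of Corollary 5.4.* For large $|x|$ and $1\le r\le|x|/2$, we have $Q(B(x,r))\asymp r^d|x|^{-d-\nu_2}$. Also $\rho_s(x)\le|x|+\rho_s(0)$. Thus, as $|x|\to\infty$,

$$
\rho_s(x)\asymp|x|^{\min\{1,(d+\nu_2)/(d+s)\}}\quad(s<\infty),\qquad\rho_\infty(x)=O(\log|x|).
$$

Integrating against $P$ gives the criterion. The two special cases are $s=p$ and $s=1$. ∎

## C Proof of Theorem 5.5

The hypotheses imply $q(x)\asymp(1+|x|)^{-d-\nu}$. Put

$$
T=n^{1/\nu},\qquad R_*=n^{1/(d+\nu)},\qquad\chi=(d+\nu)(\sigma-\zeta),\qquad e_n=\frac{T^\theta}n=n^{-\zeta}\Big(\frac T{R_*}\Big)^\chi .
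$$

For a Borel set $A$, define

$$
\Delta(A)=\sup_{u\in\mathrm{Lip}_L}\Big\{\int_Au\,dQ_n-\int_A\psi(u)\,dQ\Big\}.
$$

This quantity is nonnegative and subadditive over finite partitions, and $\Delta(\mathbb R^d)=D_\alpha^L(Q_n\|Q)$. If $Q_n|_A$ can be transported to $hQ|_A$ at cost $w$, then Young's inequality gives

$$
\Delta(A)\le Lw+\int_A\phi(h)\,dQ.\tag{8}
$$

We treat the inside and the outside of $I(\varepsilon T)$ separately.

**Lemma C.1.** Suppose $a\ne\zeta$, $0<\varepsilon\le1$ and $\varepsilon T\ge R_*$. With $C$ independent of $n$ and $\varepsilon$,

$$
\mathbb E\Delta(I(\varepsilon T))\le Cn^{-\min\{a,\zeta\}}+Cn^{-\zeta}\sum_R(R/R_*)^\chi,
$$

where the sum is over $R=2^{-j}\varepsilon T\ge R_*$, $j\ge0$.

*Proof.* Split $I(\varepsilon T)$ into a central cube $I(R')$, with $R_*\le R'<2R_*$, and dyadic shells $A=I(R)\setminus I(R/2)$.

Partition the central cube into congruent cubes $S$ with side in $[1/2,1]$. Each has $\lambda_S\ge c$. Apply (8) with $h=N_S/\lambda_S$, and then Lemma A.1:

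$$
\mathbb E\Delta(I(R'))\le Cn^{-a}\sum_SQ(S)^{1-a}\le Cn^{-a}\int_{I(R')}(1+|x|)^{-(d+\nu)(1-a)}dx\le Cn^{-\min\{a,\zeta\}}.
$$

For a shell $A$, set

$$
r=(R^{d+\nu}/n)^\sigma,\qquad\lambda=nR^{-d-\nu}r^d=r^{1-p}.
$$

Since $R_*\le R\le T$, we have $1\le r\le R^\theta\le R$ and $\lambda\le1$. The shell is a union of cubes of side $R/2$, so $nQ(B(x,r)\cap A)\asymp\lambda$ for all $x\in A$.

Spread the mass of each sample $Y_i\in A$ according to $Q(\cdot\,|B(Y_i,r)\cap A)$. The expected transport cost is at most $rQ(A)$. The resulting density satisfies $h(y)\le CN(y)/\lambda$, where $N(y)$ counts the samples in $B(y,r)\cap A$. This count is binomial with mean at most $C\lambda\le C$, so $\mathbb EN(y)^\alpha\le C\lambda$. Hence $\mathbb Eh(y)^\alpha\le C\lambda^{1-\alpha}=Cr$. By (8),

$$
\mathbb E\Delta(A)\le CrQ(A)\le Cn^{-\zeta}(R/R_*)^\chi .
$$

Summing over the shells completes the proof. ∎

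Let $\Pi$ be a Poisson process with intensity $b|z|^{-d-\nu}dz$. Write $O=\mathbb R^d\setminus I(\varepsilon T)$, and define

$$
\Sigma_{n,\varepsilon}=c_0\sum_{i\le n:\,Y_i\in O}|Y_i/T|^{\sigma(d+\nu)},\qquad\Sigma_\varepsilon=c_0\sum_{z\in\Pi\setminus I(\varepsilon)}|z|^{\sigma(d+\nu)}.
$$

**Lemma C.2.** For fixed $\varepsilon$, we have $\Sigma_{n,\varepsilon}\Rightarrow\Sigma_\varepsilon$, and

$$
\Delta(O)/e_n\le\Sigma_{n,\varepsilon}+o_{\mathbb P}(1),\qquad D_\alpha^L(Q_n\|Q)/e_n\ge\Sigma_{n,\varepsilon}-o_{\mathbb P}(1).
$$

*Proof.* The points $Y_i/T$ have intensity $nT^dq(Tz)$, which converges to $b|z|^{-d-\nu}$ in $L^1(\mathbb R^d\setminus I(\varepsilon))$. Their restriction to that set therefore converges in total variation to the finite process $\Pi\setminus I(\varepsilon)$. This proves the first claim.

It also allows us to work on the following event, whose limiting probability is arbitrarily close to one for large fixed $M$. There are at most $M$ rescaled points outside $I(\varepsilon)$. They have norm at most $M$, and lie at distance at least $1/M$ from each other and from $I(\varepsilon)$. All errors below are uniform on this event, and all sums are over $Y_i\in O$.

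For large $n$, the balls $B_i=B(Y_i,T^{(1+\theta)/2})$ are disjoint subsets of $O$. On $B_i$ we have $q=(1+o(1))q_i$, where $q_i=b|Y_i|^{-d-\nu}$. Note that $\int(v-L|y|)_+^pdy=VL^{-d}v^{d+p}$ for $v\ge0$. Differentiation gives

$$
\max_{v\ge0}\Big\{\frac vn-c_\alpha VL^{-d}q_iv^{d+p}\Big\}=c_0e_n|Y_i/T|^{\sigma(d+\nu)},\tag{9}
$$

with maximizer $v_i=\big(L^d/((d+p)c_\alpha Vnq_i)\big)^\sigma\asymp T^\theta$.

For the upper bound, use $\psi(u)\ge c_\alpha u_+^p-1$ and $u(y)\ge u(Y_i)-L|y-Y_i|$ to obtain

$$
\Delta(O)\le Q(O)+\sum_i\sup_{v\in\mathbb R}\Big\{\frac vn-(1-o(1))c_\alpha q_i\int_{B_i}(v-L|y-Y_i|)_+^pdy\Big\}.
$$

Each expression in braces is concave in $v$. On $[0,LT^{(1+\theta)/2}]$ it agrees with the expression in (9), with $q_i$ replaced by $(1-o(1))q_i$. Its maximum on that interval is interior, and hence global. Since $Q(O)=O(1/n)=o(e_n)$, the upper bound follows.

For the lower bound, take $u(y)=\sum_i(v_i-L|y-Y_i|)_+$ in (6). The summands are supported in the disjoint balls $B_i$, so $u\in\mathrm{Lip}_L$. Since $\psi(0)=0$,

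$$
\mathbb E_Q\psi(u)\le(1+o(1))\sum_ic_\alpha VL^{-d}q_i(v_i+z_0)^{d+p}.
$$

As $v_i\to\infty$, the claim follows from (9). ∎

*Proof of Theorem 5.5.* (i) Here $\chi>0$. We can take $a>\zeta$, because $\zeta<\sigma<1/d$, and because $\zeta<1/2$ by assumption when $d=1$. Lemma C.1 gives

$$
\limsup_n\mathbb E\Delta(I(\varepsilon T))/e_n\le C\varepsilon^\chi .
$$

Together with subadditivity and Lemma C.2, this shows that for each $\delta>0$,

$$
\lim_{\varepsilon\to0}\limsup_n\Pr\big(|D_\alpha^L(Q_n\|Q)/e_n-\Sigma_{n,\varepsilon}|>\delta\big)=0 .
$$

By [2, Theorem 3.2], $D_\alpha^L(Q_n\|Q)/e_n$ converges in law to the increasing limit of $\Sigma_\varepsilon$, provided that this limit is finite.

The map $z\mapsto b|\mathbb S^{d-1}||z|^{-\nu}/\nu$ sends $\Pi$ to a unit-rate Poisson process $(t_j)$ on $(0,\infty)$. The limit is therefore $c_0(b|\mathbb S^{d-1}|/\nu)^{1/\kappa}\sum_jt_j^{-1/\kappa}$. The series converges because $\kappa<1$, and its Laplace transform is

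$$
\exp\Big(-\int_0^\infty(1-e^{-tx^{-1/\kappa}})\,dx\Big)=\exp(-\Gamma(1-\kappa)t^\kappa).
$$

(ii) Now $\chi<0$, so $e_n=o(n^{-\zeta})$. The two lemmas with $\varepsilon=1$ give the upper bound.

For the lower bound, let $H(x)=\min\{1,\min_{i\le n}|x-Y_i|\}$. Taking $u=-LH$ in (6) and using (7) gives $D_\alpha^L(Q_n\|Q)\ge c\,\mathbb E_QH$. For small $c'$, any $n$ balls of radius $c'n^{-1/d}$ cover at most half of $I(1)$. Hence $\mathbb E_QH\ge cn^{-1/d}$.

Next fix $M\ge2$. For $x\in I(2MR_*)\setminus I(MR_*)$,

$$
\Pr(H(x)<1)\le nQ(B(x,1))\le CM^{-d-\nu}.
$$

By Markov's inequality, $H=1$ on at least half of this shell with probability at least $1-CM^{-d-\nu}$. On that event, $\mathbb E_QH\ge cM^{-\nu}n^{-\zeta}$. Since $M$ is arbitrary, the lower bound follows. ∎

## D Proofs of results in Section 6

*Proof of Theorem 6.1.* The inequality $\log h\le h-1$ gives $D_1\le2D_2$, and hence $D_1^L\le2D_2^L$ by (2). The estimator is the same for $\alpha=1$ and $\alpha=2$, so we may assume $\alpha>1$.

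On each cube $S\in\mathcal S$ of positive mass, let $h$ take the value $h_S=N_S\mathbf 1_{N_S\ge k}/\lambda_S$. The deleted fraction of the sample is $\varepsilon=1-\int h\,dQ$. Since $\mathbb E[N_S\mathbf 1_{N_S<k}]\le\min\{\lambda_S,k\}$, we have $\mathbb E\varepsilon\le k\mathcal R_n(Q)$.

If $\lambda_S\ge1$, then Lemma A.1 and Chebyshev's inequality give

$$
\mathbb E\phi(h_S)\le\mathbb E\phi(N_S/\lambda_S)+\Pr(N_S<k)\le C/\lambda_S .
$$

If $\lambda_S<1$, then $k\ge\alpha$ implies

$$
\mathbb Eh_S^\alpha\le\lambda_S^{-\alpha}k^k\,\mathbb E\binom{N_S}k\le C\lambda_S^{k-\alpha}\le C,
$$

so $\mathbb E\phi(h_S)\le C$. Summing over the cubes, and using Lemma A.1 for $w_S$, we obtain

$$
\mathbb E\Big[\varepsilon+\int\phi(h)\,dQ+\sum_Sw_S\Big]\le C\mathcal R_n(Q).\tag{10}
$$

On the event $\varepsilon\le1/2$, take $\eta=hQ/(1-\varepsilon)$ in (2). Transport within each cube gives $W_1(\widehat Q_n,\eta)\le2\sum_Sw_S$. Moreover, $\int h^\alpha dQ=1-\alpha\varepsilon+\alpha(\alpha-1)\int\phi(h)\,dQ$, so

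$$
D_\alpha(\eta\|Q)=\frac{(1-\varepsilon)^{-\alpha}\int h^\alpha dQ-1}{\alpha(\alpha-1)}\le C\Big(\varepsilon+\int\phi(h)\,dQ\Big).
$$

The event $\varepsilon>1/2$ has probability at most $2\mathbb E\varepsilon$. On it, the choice $\eta=Q(\cdot|B(0,R))$ gives $D_\alpha^L(\delta_0\|Q)\le C+LR$. The stated bound now follows from (10). Finally, $\mathcal R_n(Q)\to0$ by dominated convergence. ∎

*Proof of Theorem 6.2.* Write $\zeta=\nu/(d+\nu)$ and $R_*=n^{1/(d+\nu)}$.

**1. Upper bound.** For $Q\in\mathcal M_\nu$, we may take $R=2^{1/\nu}$ in Theorem 6.1. The cubes in $I(1)$ contribute at most $Cn^{-1/d}$ to $\mathcal R_n(Q)$. The shell $I(2^j)\setminus I(2^{j-1})$ contains at most $C2^{jd}$ cubes and has mass at most $C2^{-j\nu}$. By Hölder's inequality, it contributes at most

$$
Cn^{-1/d}\,2^{j(1-\nu(d-1)/d)}.
$$

The sum over $2^j\le R_*$ is at most $Cn^{-\min\{\zeta,1/d\}}$. The remaining shells have total mass at most $CR_*^{-\nu}=Cn^{-\zeta}$.

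**2. Lower bound.** Let $1\le M\le n$ be an integer, and let $0<r\le1$. Choose points $x_j^\pm$, $j\le M$, in $B(0,C_drM^{1/d})$, at distance at least $2r$ from each other and from the origin. Here $C_d\ge1$ depends only on $d$. For a uniformly random $\xi\in\{+,-\}^M$, put

$$
Q_\xi=\Big(1-\frac Mn\Big)\delta_0+\frac1n\sum_{j\le M}\delta_{x_j^{\xi_j}} .
$$

Draw $n$ samples from $Q_\xi$, and let $U$ be the set of indices $j$ for which neither $x_j^+$ nor $x_j^-$ is observed. Then $\mathbb E|U|=M(1-1/n)^n\ge M/4$. Given the sample, the signs $\xi_j$, $j\in U$, remain uniform.

Define

$$
g_j^\pm(y)=L(r-|y-x_j^\pm|)_+,\qquad u=\sum_{j\in U}\big(g_j^{-\xi_j}-g_j^{\xi_j}\big).
$$

The supports of the bumps have disjoint interiors, so $u\in\mathrm{Lip}_L$. For any estimator $\widetilde Q_n$, conditioning on the sample gives $\mathbb E\int u\,d\widetilde Q_n=0$. By (6) and (7),

$$
\mathbb E\,D_\alpha^L(\widetilde Q_n\|Q_\xi)\ge-\psi(-Lr)\frac{\mathbb E|U|}n\ge\frac{crM}n .
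$$

All the measures $Q_\xi$ belong to $\mathcal M_\nu$ if $(M/n)(C_drM^{1/d})^\nu\le1$. The choice $M=n$, $r=n^{-1/d}/C_d$ satisfies this condition and gives the bound $cn^{-1/d}$. The choice $M=\lfloor n^{d/(d+\nu)}\rfloor$, $r=1/C_d$ also satisfies it and gives $cn^{-\zeta}$. ∎
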